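# The Exact Order of the Number of Gaussian Measurements for Greedy Analysis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy Analysis Pursuit (GAP) recovers a cosparse signal when the analysis exact recovery condition holds. For some tight frames in $\mathbb R^d$ this condition requires a constant fraction of $d$ measurements, even for signals with two nonzero analysis coefficients.

We determine what GAP itself requires. For tight frames with polynomially many rows, signals with $s\le d^{1-\varepsilon}$ nonzero coefficients, and any fixed selection factor $t<1$, the worst-case number of Gaussian measurements has order exactly $\sqrt{sd\log\log d}$. The recovery guarantee is uniform and stable, and it also covers $t=1$.

**Keywords:** Cosparsity, Greedy Algorithms, Tight Frames, Compressed Sensing, Orthogonal Series.

## 1. Introduction

An underdetermined system $y=Mx_0$, with $M\in\mathbb R^{m\times d}$, can only be solved with the help of a signal model. In the cosparse analysis model, an operator $\Omega\in\mathbb R^{p\times d}$ is given and $\Omega x_0$ has at most $s$ nonzero entries. Nam, Davies, Elad and Gribonval [1] introduced GAP for this model. The algorithm alternates between solving a least squares problem and discarding rows of $\Omega$. Their main guarantee [1, Theorem 10] says that it recovers $x_0$ under an analysis version of Tropp's exact recovery condition (ERC) [2].

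The ERC is designed to prevent every wrong removal, yet GAP survives many of them. We quantify this as follows.

1. **Limits of the ERC:** On some tight frames, the ERC fails for every matrix with $m\le d/36$, already for $s=2$ (Section 2).
2. **A uniform guarantee:** On every tight frame, GAP with a fixed selection factor succeeds with $O(\sqrt{sd\log\log p}+s\log^4p)$ Gaussian measurements (Theorem 3).
3. **Sharpness:** For every fixed $t<1$, the first term cannot be reduced. In particular, the iterated logarithm is necessary (Theorem 7).
4. **A remedy:** A negative value of the regularization parameter in the implementation of [1] lowers the requirement to $O(s\log(ep/s))$ (Section 4).

**Related Work.** For tight frames, order $s\log(ep/s)$ measurements suffice for analysis $\ell_1$-minimization [3, 4] and for thresholding algorithms [5, 6]. The greedy-like methods of [7] are analyzed assuming a near-optimal projection. Least-residual relatives of GAP appear in [8]. We know of no published bound on the number of measurements needed by GAP on general redundant frames.

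The reduction of analysis problems to synthesis problems is due to Cleju, Jafari and Plumbley [9]. Zhang [10] analyzed Orthogonal Matching Pursuit (OMP) with wrong selections allowed. Combining these ideas with a union bound over all supports would give $\sqrt{sd}$ times logarithmic factors. The main task here is to find the true factor.

We borrow the use of reciprocal residual energies [11], the Rademacher–Menshov dyadic decomposition and the Hilbert-matrix form of Menshov's counterexample [12], the dual Sudakov inequality [13], and the idea of counting sets through short fingerprints [14].

## 2. A Closer Look at Greedy Analysis Pursuit

### 2.1. The Algorithm and Its Residuals

Throughout, $\Omega^T\Omega=I$, $m<d$ and $\mu=m/d$. Unmarked norms are Euclidean. A Gaussian matrix has independent $N(0,1)$ entries.

GAP with selection factor $t\in(0,1]$ starts from $T_0=\emptyset$ and computes
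$$x_k\in\arg\min\{\|\Omega_{T_k^c}x\|:Mx=y\}.$$
Write $\Omega x_k=r_k+\xi_k$, where $\xi_k$ is supported on $T_k$ and the residual $r_k$ vanishes there. GAP stops if $r_k=0$. Otherwise
$$T_{k+1}=T_k\cup\{i:|r_k(i)|\ge t\|r_k\|_\infty\}.$$

Let $P_M$ be the orthogonal projector onto $\operatorname{Range}(M^T)$, and put
$$Q=I-\Omega\Omega^T,\qquad W=\Omega P_M\Omega^T,\qquad P=Q+W.$$
Then $P$ projects onto $Z=\{r:\Omega^Tr\in\operatorname{Range}(M^T)\}$. Set $z=\Omega x_0$ and $E_k=\|r_k\|^2$.

**Lemma 1.** *The residual $r_k$ is the orthogonal projection of $z$ onto $\{r\in Z:r_{T_k}=0\}$, and $r_k=P(z-\xi_k)$. In particular, $\langle r_k,z\rangle=E_k$ and $\langle r_k,r_l\rangle=E_l$ for $k\le l$.*

*Proof.* Optimality of $x_k$ gives $r_k\in Z$. Moreover $z-r_k=\Omega(x_0-x_k)+\xi_k$, and the first summand is orthogonal to $Z$. ∎

### 2.2. What the Exact Recovery Condition Costs

Let $S$ be the support of $z$ and let $N^T$ be a basis matrix of $\operatorname{Null}(M)$. The hypothesis of [1, Theorem 10] is that $\Omega_{S^c}N^T$ is injective and that $R=(N\Omega_{S^c}^T)^\dagger N\Omega_S^T$ satisfies $\|R\|_{\infty\to\infty}<1$.

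**Proposition 2.** *For even $d$ there is a tight frame such that, for every $M$ with $m\le d/36$, this hypothesis fails for some signal with $s=2$.*

*Proof.* Let $\Omega$ be block diagonal, each block being an isometry of $\mathbb R^2$ onto $(1,1,2)^\perp$. On some block the trace of $P_M$ is at most $2\mu$. Take $z=(1,-1,0)$ on that block and zero elsewhere.

The shortest $r\in Z$ with $r_S=(1,1)$ has $r_{S^c}=-Rr_S$. Comparison with $(1,1,2)$ gives $\|r\|^2\le6$. If the third entry of $r$ on the block is $2+e$, then $\Omega^Tr$ has norm $|e|/\sqrt3$ on the block. Hence $|e|/\sqrt3\le\sqrt{12\mu}$, so $|e|\le1$ and $\|R\|_{\infty\to\infty}\ge1$. ∎

## 3. Theoretical Analysis

### 3.1. A Sufficient Number of Measurements

Let $\sigma_s(z)$ be the Euclidean distance from $z$ to the $s$-sparse vectors.

**Theorem 3.** *There are absolute constants $C,c>0$ with the following property. Let $\Omega$ be a tight frame with $p\ge16$ rows, let $t\in(0,1]$, and let $M$ be Gaussian with*
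$$m\ge C\left(t^{-1}\sqrt{sd\log\log p}+t^{-2}s\log^4p\right).$$
*With probability at least $1-e^{-cm}$, for all $x_0$ and all $\sigma\ge\sigma_s(\Omega x_0)$, the first iterate with $\|r_k\|\le2\sigma$ satisfies*
$$|T_k|\le\frac{2592\,sd}{t^2m},\qquad\|x_k-x_0\|\le36\sqrt{d/m}\;\sigma .$$
*In particular, GAP recovers every $x_0$ with $\|\Omega x_0\|_0\le s$.*

Measurement noise $e$ is covered by applying the theorem to $x_0+M^\dagger e$.

The proof shows that GAP can reach far fewer than $\binom pK$ sets of size $K$. It uses two lemmas, proved in Appendices A and B.

**Lemma 4.** *Let $|S|\le s$, $\|z_{S^c}\|\le\sigma$ and $\|r_n\|>2\sigma$. Suppose $\|P\xi\|^2\ge\alpha\|\xi\|^2$ for all $\xi$ supported on $S\cup T_n$, where $\alpha>0$. Put $K=72s/(\alpha t^2)$ and $g=1+\lfloor\log_2p\rfloor$. Then:*

*(a) $|T_{n+1}|\le K$.*

*(b) There is a finite family of vectors $\Delta$ with $\sum\|\Delta\|^2\le g^3K$ such that, for every $k\le n$ and $i\in T_{k+1}\setminus T_k$, some member $\Delta\in\operatorname{span}(r_0,\dots,r_k)$ has $|\Delta(i)|\ge1$.*

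**Definition 5.** For a set $Y$ of rows, let $\mathcal H_Y=\operatorname{span}(Qe_i:i\in Y)$. A set $T$ is *$(K,b,\Lambda)$-generated* if $|T|\le K$ and there are an ordering of $T$ and a finite family of vectors $v$ with $\sum\|v\|^2\le\Lambda$ such that the following holds. Except for at most $b$ elements, called seeds, each $i\in T$ has $|v(i)|\ge1$ for some member $v\in\mathcal H_Y$, where $Y$ is the set of predecessors of $i$.

This notion does not depend on $M$.

**Lemma 6.** *For $1\le K\le\Lambda$, the logarithm of the number of $(K,b,\Lambda)$-generated sets is*
$$O\big(b\log p+K\log(e\Lambda\log p/K)\big).$$

*Proof of Theorem 3.* Put $\alpha=\mu/36$, $K=72s/(\alpha t^2)$ and $b=\lceil400\mu g^3K\rceil$. Let $\mathcal T$ be the family of $(K,b,4g^3K)$-generated sets. By Lemma 6,
$$\log|\mathcal T|=O(t^{-2}s\log^4p+K\log\log p).$$
For large $C$, this quantity, $K$, $s\log p$ and $b\log p$ are arbitrarily small fractions of $m$.

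The singular values of a Gaussian $n_1\times n_2$ matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+u$ of $\sqrt{n_1}$, except with probability $2e^{-u^2/2}$ [15]. Thus on a fixed subspace of dimension at most $m/16$ we have $\sqrt m\|x\|/2\le\|Mx\|\le2\sqrt m\|x\|$, except with probability $2e^{-m/32}$. Applying the same estimate to $M$ itself gives $\alpha\|x\|^2\le\|P_Mx\|^2\le100\mu\|x\|^2$ on that subspace; the upper bound is trivial if $\mu\ge1/100$. A union bound therefore gives, with the required probability:

(i) $\|P\xi\|^2=\|Q\xi\|^2+\|P_M\Omega^T\xi\|^2\ge\alpha\|\xi\|^2$ whenever $\xi$ is supported on $S\cup T$ with $|S|\le s$ and $T\in\mathcal T$;

(ii) $\|W\xi\|^2\le100\mu\|\xi\|^2$ whenever $\|\xi\|_0\le b+1$.

Let $S$ index the $s$ largest entries of $z$. We claim that $T_n\in\mathcal T$ and $\|r_n\|>2\sigma$ imply $T_{n+1}\in\mathcal T$.

Apply Lemma 4. Call $i\in T_{n+1}$ a seed if $|(W\Delta)(i)|\ge1/2$ for some $\Delta$. By (ii) and duality, any set $B$ of at most $b+1$ seeds satisfies
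$$|B|/4\le\sum_\Delta\|(W\Delta)_B\|^2\le100\mu g^3K.$$
So there are at most $b$ seeds. Every other $i\in T_{k+1}\setminus T_k$ has $|(2Q\Delta)(i)|\ge1$ for some $\Delta\in\operatorname{span}(r_0,\dots,r_k)$, since $\Delta=Q\Delta+W\Delta$. As $Qr_l=-Q\xi_l$, we have $2Q\Delta\in\mathcal H_{T_k}$. This proves the claim.

By induction, $T_k\in\mathcal T$ at the first $k$ with $\|r_k\|\le2\sigma$. Lemma 1 and (i) give $\|\xi_k-z_S\|\le3\sigma/\sqrt\alpha$. Hence
$$\Omega(x_k-x_0)=r_k+(\xi_k-z_S)-z_{S^c}$$
has norm at most $6\sigma/\sqrt\alpha$. ∎

### 3.2. A Necessary Number of Measurements

**Theorem 7.** *For each $t\in(0,1)$ there is $c_0>0$ with the following property. Fix $\varepsilon>0$, and let*
$$2\le s\le d^{1-\varepsilon},\qquad\sqrt{sd}\le m\le c_0\sqrt{sd\log\log d}.$$
*There are a tight frame with at most $2d^2$ rows and a signal with $\|\Omega x_0\|_0=s$ such that, for Gaussian $M$, with probability $1-o(1)$ as $d\to\infty$, no iterate of GAP equals $x_0$. GAP reaches zero residual having removed only one row of the support.*

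The frame and signal do not depend on $M$. The proof is in Appendix C. Its idea is to raise many rows, one group at a time, to just below the selection threshold. Fluctuations due to $M$ then decide which of them are removed, and those rows overfit the measurements. Menshov's construction allows the number of rows raised to exceed the number removed by a power of $\log d$. Each removed row therefore overfits about $\log\log d$ times as much as a typical one.

**Corollary 8.** *Fix $t\in(0,1)$ and $\varepsilon>0$. Let $m^*$ be the least integer such that, for all $m^*\le m<d$ and all tight frames with $p\le2d^2$, GAP with Gaussian $M$ recovers all signals with $\|\Omega x_0\|_0\le s$ with probability at least $1/2$. For $2\le s\le d^{1-\varepsilon}$ and large $d$,*
$$m^*\asymp_t\sqrt{sd\log\log d}.$$

## 4. Relation to the Regularized Implementation

In [1], the least squares step is implemented as
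$$x_k=(M^TM+\lambda\Omega_{T_k^c}^T\Omega_{T_k^c})^{-1}M^Ty\tag{1}$$
with a small $\lambda>0$. A negative value turns it into a rescaled form of the augmented system of [9].

**Proposition 9.** *Let $M$ be a Gaussian matrix with its rows orthonormalized, with $m\ge Cs\log(ep/s)$. Use (1) with $\lambda=\mu-1$, and remove one row with largest absolute residual per step. With probability $1-e^{-cm}$, every $x_0$ with $\|\Omega x_0\|_0\le s$ is recovered within $30s$ steps.*

*Proof.* Put $G=Q+W/\mu$. Random projections satisfy Johnson–Lindenstrauss concentration. Hence, as in [3], with the stated probability $\|Mx\|^2/\mu=(1\pm\frac13)\|x\|^2$ for all combinations $x$ of $31s$ rows of $\Omega$. So $G^{1/2}$ has restricted isometry constant $\delta_{31s}\le1/3$.

For $|T|\le30s$, let $\xi$ minimize $\|G^{1/2}(z-\xi)\|$ over vectors supported on $T$, and set
$$x=\Omega^T\xi+\mu^{-1}P_M(x_0-\Omega^T\xi).$$
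Then $\Omega x-\xi=G(z-\xi)$ vanishes on $T$, and substitution shows that $x$ solves the linear system in (1). That system is nonsingular: for a kernel vector $x'$ and $\xi'=(\Omega x')_T$, one gets $x'=(I-P_M/\mu)\Omega^T\xi'$ and $(G\xi')_T=0$, so $\xi'=0$ and $x'=0$.

The iteration is thus OMP for $G^{1/2}$. When $\delta_{31s}\le1/3$, OMP recovers every $s$-sparse vector within $30s$ steps [10, Corollary 2.1]. Finally, $\xi=z$ gives $x=x_0$. ∎

## 5. Conclusions and Further Work

For fixed $t<1$, the worst-case Gaussian sample complexity of GAP on tight frames has order $\sqrt{sd\log\log d}$, whereas the ERC can demand order $d$. When the ERC does hold, it still gives a better iteration count.

Two questions remain: 1) the exact order for $t=1$, where we prove only the upper bound; 2) the best form of the term $s\log^4p$, which matters when $s$ is close to $d$.

## Appendix A. Proof of Lemma 4

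For $k\le n$, let $z_k=z_{S\setminus T_k}$ and $A_k=\|z_k\|_1$. By Lemma 1,
$$E_k\le A_k\|r_k\|_\infty+\sigma\sqrt{E_k},\qquad\sqrt\alpha\|z_k\|\le\|P(z_S-\xi_k)\|\le\sqrt{E_k}+\sigma.$$
Since $\sqrt{E_k}>2\sigma$,
$$\|r_k\|_\infty\ge\frac{E_k}{2A_k},\qquad\|z_k\|^2\le\frac{9E_k}{4\alpha}.\tag{A.1}$$

We first show that if $\omega_k\ge0$ and $\sum_{k\le\tau}\omega_k\le1/E_\tau$ for all $\tau\le n$, then
$$\sum_{k\le n}\omega_kA_k^2\le9s/\alpha.\tag{A.2}$$
List the nonzero magnitudes of $z_S$ as $b_1,b_2,\dots$, so that the last times $\tau_i\le n$ at which they occur in $z_k$ are nonincreasing. Put $V_j=b_1^2+\dots+b_j^2\le\|z_{\tau_j}\|^2$. Expanding $A_k^2$ and using (A.1), the sum in (A.2) is at most
$$\frac9{4\alpha}\sum_{i,j}\frac{b_ib_j}{V_{\max(i,j)}}.$$
The Hardy-type matrix in this sum has norm at most $4$. This follows from Schur's test with weights $b_j/\sqrt{V_j}$, because
$$\sum_{j\le i}b_j^2V_j^{-1/2}\le2V_i^{1/2},\qquad\sum_{j>i}b_j^2V_j^{-3/2}\le2V_i^{-1/2}.$$
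Its entries therefore sum to at most $4s$, which proves (A.2).

(a) Since $r_{k+1}$ vanishes on the newly removed rows,
$$t^2|T_{k+1}\setminus T_k|\,\|r_k\|_\infty^2\le\|r_k-r_{k+1}\|^2=E_k-E_{k+1}.$$
Take $\omega_k=(E_k-E_{k+1})/(2E_k^2)$. This is admissible, as $2\omega_k\le1/E_{k+1}-1/E_k$ for $k<\tau$ and $2\omega_\tau\le1/E_\tau$. By (A.1) and (A.2), $t^2|T_{n+1}|\le8\sum\omega_kA_k^2\le72s/\alpha$.

(b) Put $\psi_k=r_k/E_k$ and $\psi_{-1}=0$. By Lemma 1, the increments of $\psi_k$ are orthogonal, with squared norms $\omega_k=1/E_k-1/E_{k-1}$, where $1/E_{-1}=0$. For each dyadic interval $[k',k'']\subseteq[0,n]$, take
$$\Delta=(2g/t)A_{k''}(\psi_{k''}-\psi_{k'-1}).$$
There are at most $g$ dyadic lengths, because $n<p$. Since $A_k$ is nonincreasing, (A.2) gives $\sum\|\Delta\|^2\le36g^3s/(\alpha t^2)$.

A row $i$ selected from $r_k$ has $|\psi_k(i)|\ge t/(2A_k)$. The interval $[0,k]$ is a disjoint union of at most $g$ dyadic intervals, and one of them has $|\Delta(i)|\ge1$. ∎

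## Appendix B. Proof of Lemma 6

We use the dual Sudakov inequality [13]. For a seminorm $\|\cdot\|_*$ on a Euclidean space with standard Gaussian vector $\zeta$, the ball of radius $R$ contains a $\frac12$-net for $\|\cdot\|_*$ of log-cardinality $O(R^2(\mathbb E\|\zeta\|_*)^2)$.

Put $\theta=K/(\Lambda\log p)$. Let $\ell_Y(i)$ be the squared norm of the projection of $e_i$ onto $\mathcal H_Y$. It increases with $Y$, and $\sum_i\ell_Y(i)\le|Y|$. For every $Y$ and integer $n\ge1$, fix a $\frac12$-net of the ball of radius $\sqrt{n/\theta}$ in $\mathcal H_Y$, for the seminorm $\max\{|v(i)|:\ell_Y(i)<\theta\}$. The Gaussian mean of this seminorm is $O(\sqrt{\theta\log p})$, so the net can be taken of log-cardinality $O(n\log p)$.

We describe a generated set $T$ to a decoder, who holds a set $Y\subseteq T$, initially the seeds. To *query* $i\notin Y$ is to ask whether $i\in T$, and to add it to $Y$ if so. No index is queried twice.

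The decoder repeatedly queries the smallest available index with $\ell_Y(i)\ge\theta$. Since $\ell_Y\le\ell_T$, there are at most $K/\theta$ such queries in total.

Suppose none is available and $Y\ne T$. The first element $i$ of $T\setminus Y$ has $|v(i)|\ge1$ for some member $v\in\mathcal H_Y$ of the family. Also $\ell_Y(i)<\theta$, so $\theta\|v\|^2\ge1$. We give the decoder a *hint*: the integer $n=\lceil\theta\|v\|^2\rceil\le2\theta\|v\|^2$, and a net point $v'$ approximating $v$.

The decoder queries the available indices with $|v'(i)|\ge1/2$, of which there are at most $8\|v\|^2$, and resumes. Every $i\in T$ with $|v(i)|\ge1$ now belongs to $Y$, so $v$ is never used again.

The integers in the hints sum to at most $2\theta\Lambda=2K/\log p$. Hence there are $e^{O(K)}$ possible lists of hints. There are at most $K/\theta+8\Lambda\le9\Lambda\log p$ queries, with at most $K$ positive answers. This gives at most $(9e\Lambda\log p/K)^K$ lists of answers. There are at most $(p+1)^b$ sets of seeds. These data determine $T$. ∎

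## Appendix C. Proof of Theorem 7

### C.1. Reductions

**Arbitrary targets.** For any $z\in\mathbb R^p$, we can run GAP by minimizing $\|(z+\Omega h)_{T^c}\|$ over $h\in\operatorname{Null}(M)$. Lemma 1 remains valid. For $\sqrt{sd}/2\le m\le c_0\sqrt{sd\log\log d}$, we will construct $\Omega$ and $z$, with $\|z\|_0=s-1$, such that with probability $1-o(1)$ the following holds for some $k$:

- no residual entry equals the selection threshold in magnitude up to time $k$;
- $\Omega_{T_k^c}$ is injective on $\operatorname{Null}(M)$;
- $T_{k+1}$ misses the support of $z$, and $\operatorname{Null}(\Omega_{T_{k+1}^c})$ contains a fixed subspace of dimension $m+1$.

This implies the theorem in dimensions $(d+1,m+1)$, after decreasing $c_0$. To see this, consider for small $\gamma>0$ the tight frame and signal
$$(X,x)\mapsto\big(\sqrt{1-\gamma^2\|Qz\|^2}\,X,\ \Omega x+\gamma XQz\big),\qquad x_0=(1,\gamma\Omega^Tz).$$
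After the first entry, the analysis coefficients of $x_0$ equal $\gamma z$.

As $\gamma\to0$, the initial residual tends to a vector whose first entry is $(1+o(1))\mu$ with high probability. By spherical symmetry its other entries are $O(\sqrt{\mu\log d/d})=o(\mu)$. So the first step removes only the first row.

Write later iterates as $x_0+\gamma(X',h)$. Eliminating $X'$ from the measurements leaves $h\in\operatorname{Null}(M)$ for a Gaussian $m\times d$ matrix $M$, with $X'$ linear in $h$. The objective divided by $\gamma$ is $\|(z+\Omega h+\gamma X'Qz)_{T^c}\|$. By injectivity and the absence of ties, the selections agree with those for $z$ once $\gamma$ is small. A sufficiently small deterministic $\gamma$ achieves this with probability $1-o(1)$.

The measurements almost surely map the fixed subspace onto $\mathbb R^{m+1}$. GAP therefore stops with zero residual, at a vector whose coefficients vanish on the support of $z$. The initial iterate has first coefficient $o(1)$, and the intermediate ones have nonzero coefficients outside the true support. So no iterate equals $x_0$.

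**Multiplicities.** Giving a row $\omega$ multiplicity $\nu$ means replacing it by $\nu$ copies of $\omega/\sqrt\nu$, and splitting its target entry likewise. The copies are removed together, so we treat them as one row. Its *value*, used for selection, is $|r(i)|/\sqrt\nu$.

**Passive rows.** We specify only *active* rows $\Omega_a$, with $\|\Omega_a\|\le1$. The frame is completed by the rows of $(I-\Omega_a^T\Omega_a)^{1/2}$, each with multiplicity $d$. Their values are at most $\|r\|/\sqrt d$.

### C.2. The Frame

Let $D=\lceil\exp(\log^{1/2}d)\rceil$ and $D_1=\lceil\exp(\log^{3/4}d)\rceil$. Define
$$\kappa(i)=\frac{\mathbf 1_{-D\le i<D}}{i+1/2},\qquad H_n=\sum_{0\le i<n}\kappa(i),\qquad H=H_D.$$
Convolution with $\kappa$ is bounded on $\ell_2$ uniformly in $D$, because the sums $\sum_{0\le i<D}\sin((i+\frac12)x)/(i+\frac12)$ are uniformly bounded. Define $a$ by $\Pr(N(0,1)\ge a)=1/H$, so that $a^2\sim\log\log d$.

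We choose constants depending only on $t$, in this order: small $\delta$ and $c_1$, large $C_1$, small $c_0$. Other constants, including those in $O(\delta)$, do not depend on these four. Put
$$B_j=11\mu\Big(\frac{t^2}{100}\Big)^j,\qquad\theta_j=\frac{4B_j}{t\sqrt s},\qquad n_j=\Big\lceil\frac{C_1m\mu}{Da^2B_j}\Big\rceil.$$
Let $L$ be the least integer with $B_L\le c_1s/m$. Then $L=O(\log a)$, and for $j\le L$,
$$B_j=d^{o(1)}\mu,\quad\theta_j=d^{-1/2+o(1)},\quad n_j=d^{o(1)}m,\quad Hn_j=o(m).$$
Call a quantity *negligible* if its magnitude is at most $d^{o(1)}\sqrt\mu$. Note that $\mu\le d^{-\varepsilon/2+o(1)}$ and $1/m\le2\mu$.

**Global rows.** The global coordinates $x_g$ and the global rows are indexed by $0$ and by pairs $(j,i)$, with $0\le j<L$ and $1\le i\le2D$. We call $j$ the *stage* and row $(j,i)$ a *driver*.

In an auxiliary space with orthonormal basis $e_*,e_{j,i}$, and with $e_{j,0}=0$, let $\Phi$ have rows
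$$\phi_{j,i}=\delta(e_{j,i}-e_{j,i-1}),\qquad\phi_0=4\sqrt m\,\theta_Le_*+\sum_{j,i}\frac{\theta_j\sqrt{n_j}}{2\delta}e_{j,i}.$$
The global rows are $(I-\Phi\Phi^T)x_g$. Row $0$ has multiplicity $s-1$. The target $z$ is $-1$ on this row and zero elsewhere. Driver $(j,i)$ has multiplicity $\lceil n_j/t\rceil$ if $2\le i\le D$, and $\lceil n_j\sqrt t\rceil$ otherwise.

Stage $j$ contributes at most $32C_1c_0^2B_j/(t\delta)^2$ to $\|\phi_0\|^2$, and $e_*$ contributes at most $256c_1B_L/t^2$. We can therefore arrange that
$$\phi_0(*)^2+\sum_{j'\ge j}\sum_i\phi_0(j',i)^2\le B_{j+1}/8\qquad(j<L).\tag{C.1}$$

Define the linear functionals
$$u=\Phi^Tx_g,\quad v_*=\frac{u_*}{4\sqrt m},\quad v_{j,i}=\frac{2\delta u_{j,i}}{\sqrt{n_j}},\quad\eta_{j,l}=\frac1H\sum_{i=1}^{2D}\kappa(i-l)v_{j,i},$$
with $v_{j,0}=0$ and $2\le l\le D$.

**Cells.** The other active rows form cells. Each cell has its own coordinates $x_c$ and rows $Ax_c+b(x)$, where $b$ is linear in $u$. Write $Q_c=I-AA^T$. There are three kinds.

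*Probes.* For $j<L$ and $2\le l\le D$, group $(j,l)$ consists of $\lceil Hn_j\rceil$ cells, each with three coordinates and three rows. The first row is the *sensor*, and the other two are its *companions*. Put
$$q=(1,-\tfrac12,\tfrac12),\qquad q'=(0,1,1),\qquad q''=q-t^{-1/2}q'.$$
Set
$$Q_c=\delta_1(q''q''^T+q'q'^T),\qquad A=(I-Q_c)^{1/2},\qquad b=t(1-\mu^{3/4})\eta_{j,l}\,q,$$
where $\delta_1=\delta_1(t)>0$ makes $\|Q_c\|\le1/2$. The unit vector $\chi=(1,1,-1)/\sqrt3$ satisfies $Q_c\chi=0$, $A\chi=\chi$ and $\chi\perp q$.

*Clocks.* Each group has one clock, with coordinates $\tau_0,\dots,\tau_{D_1}$. It has two *gate* rows, each of multiplicity $D_1^2$:
$$\tfrac12x(\tau_0)+D_1\big(\delta\eta_{j,l}\pm\sqrt t\,(v_{j,l-1}-v_{j,l-2})\big).$$
It also has $D_1$ rows called *hands*:
$$\beta x(\tau_i)+\frac{x(\tau_0)}{2\delta D_1}\quad(1\le i\le D_1),\qquad\beta=\frac{a\sqrt{1-\delta_1}}{t\sqrt{2\log D_1}}.$$
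Here $Q_c\succeq I/4$ for large $d$.

*The trap.* This cell has $m+1$ coordinates and the rows $\pm x_c(i)/\sqrt2+v_*$.

These blocks use $d^{o(1)}m$ coordinates. The rest are *padding*, on which all active rows vanish.

In every cell, $b\in\operatorname{Range}(Q_c)$ and $[A,Q_c^{1/2}]$ has orthonormal rows. Hence
$$\|Ax_c+b\|^2\le\|x_c\|^2+b^TQ_c^\dagger b.$$
Summed over all probes, the last term is $O(\|u\|^2/H)$, by the $\ell_2$ bound for $\kappa$. The clocks contribute $o(\|u\|^2)$, and the trap at most $\|u\|^2/4$. Since $\|\Phi\|\le1$, the global rows contribute at most $\|x_g\|^2-\|u\|^2$. Therefore
$$\|\Omega_ax\|^2\le\|x\|^2-\tfrac12\|u(x)\|^2.\tag{C.2}$$
So the frame exists, and it has at most $d^2+d$ rows. All rows outside the trap vanish on the trap coordinates.

### C.3. The Least Squares Solutions

By the singular value bounds of [15], with probability $1-o(1)$ every $f\in\operatorname{Range}(M^T)$ has a fraction $1-o(1)$ of its squared norm on the padding, and satisfies
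$$\|f_I\|^2\le10\mu\|f\|^2\tag{C.3}$$
whenever $I$ consists of the global coordinates, one group and its clock. We work on this event. Every residual then has energy $E\le\|Pz\|^2\le2\|\phi_0\|^2+10\mu\le B_0$.

For a set $T$ of active rows not containing $0$, write the residual as $r=\Omega h-\xi$. Here $\xi(0)=1$ and $\xi$ is supported on $T\cup\{0\}$. With $f=\Omega^Tr\in\operatorname{Range}(M^T)$, we have $h=f+\Omega^T\xi$. All functionals are now evaluated at $h$. On a cell,
$$r_c=Af_c+b-Q_c\xi_c.\tag{C.4}$$

Define $J$ by $\sum_{\text{cells}}\langle\xi_c,b(x)\rangle=\langle J,u(x)\rangle$. Put $\tilde u=\Phi^T\xi_g$ and $w=(\tilde u+u-J)/2$. From $h_g=f_g+\xi_g-\Phi\tilde u+\Phi J$ we obtain
$$u=\tilde u+\Phi^Tf_g-\Phi^T\Phi(\tilde u-J),\qquad r_g=f_g-2\Phi w.\tag{C.5}$$

Call $T$ *regular* if it contains no trap row, its drivers form an initial segment in each stage, and it meets at most $C_2n_j$ probes in each group $(j,l)$. The absolute constant $C_2$ is fixed in C.4.

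**Lemma 10.** *For regular $T$, both $v_{j,i}/\theta_j$ and $w_{j,i}/\phi_0(j,i)$ equal $\mathbf 1_{(j,i)\notin T}+O(\delta)$. They are negligible if all drivers of stage $j$ are in $T$. Both $v_*/\theta_L$ and $w_*/\phi_0(*)$ equal $1+o(1)$.*

*Proof.* Write $|y|_j=\max_i|y_{j,i}|/\phi_0(j,i)$, and define $|y|_*$ similarly. By (C.3), $f$ has norm $O(\mu)$ on each set $I$, while the entries of $\phi_0$ are $d^{o(1)}\sqrt\mu$.

Since $r_c$ vanishes on the support of $\xi_c$, (C.4) gives $\|Q_c^{1/2}\xi_c\|\le C(\|f_c\|+\|b\|)$ for probes and clocks. As $q\in\operatorname{Range}(Q_c)$, the sum of $|\langle\xi_c,q\rangle|$ over group $(j,l)$ is at most $C(\sqrt{n_j}\,\mu+n_j|\eta_{j,l}|)$. The clocks contribute at most $d^{o(1)}n_j^{-1/2}(\mu+\theta_j|u|_j)$ to $|J_{j,i}|$. Using $\|\kappa\|_1=2H$, we find
$$|J|_j\le C\delta^2|u|_j+\text{negligible},\qquad J_*=0.$$

Now $\Phi^T\Phi$ is the sum of $\phi_0\phi_0^T$ and a block diagonal matrix with absolute row sums at most $4\delta^2$. The first term has norm at most $\|\phi_0\|^2\le\mu$ in the weighted maximum norm. With $U=1+\max_j|\tilde u|_j$, (C.5) yields
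$$|u-\tilde u|_j+|w-\tilde u|_j\le C\delta^2|\tilde u|_j+U\cdot\text{negligible}.$$
The same bound holds for $*$ without its first term, and $\tilde u_*=\phi_0(*)$.

If $(j,i)\notin T$, then $\tilde u_{j,i}=\phi_0(j,i)$. If $(j,i)\in T$, then $2\delta(w_{j,i}-w_{j,i-1})=f(j,i)$, and summation along the initial segment shows that $w_{j,i}/\phi_0(j,i)$ is negligible. For small $\delta$, these facts give first $U=O(1)$ and then each assertion. ∎

### C.4. The Intended Run and Its Fluctuations

The *intended run* performs steps $(j,l)$, for $0\le j<L$ and $1\le l\le2D$, in lexicographic order. Step $(j,l)$ removes those of the following rows that exist:

- driver $(j,l)$, the gates of clock $(j,l+1)$, and the hands of clock $(j,l)$;
- the companions of the sensors removed in the previous step;
- the sensors of group $(j,l)$ whose value is at least $t$ times the largest value of a hand of clock $(j,l)$.

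A final step removes the trap. Quantities "at a step" are computed before its removals.

The least squares objective is $\|z+\Omega h\|^2-\|\Omega_Th\|^2$. It is invariant under rotations of any set $F$ of coordinates on which row $0$ and the rows of $T$ vanish. The law of $M$ has the same invariance. Hence $f_F$ is spherically symmetric if no row removed or consulted so far involves $F$. We use this twice.

First, at step $(j,l)$ with $2\le l\le D$, let $F$ consist of the padding, the coordinates of group $(j,l)$, and $\tau_1,\dots,\tau_{D_1}$ of its clock. Write $f_F=\varsigma\zeta$, with $\varsigma\ge0$ and $\zeta$ standard Gaussian. For each probe, $G=(A\zeta_c)_1/\sqrt{1-\delta_1}$ is standard normal, and its correlation with $\langle\chi,\zeta_c\rangle$ is at least $1/\sqrt3$. Also $\Pr(G\ge a\pm1/a)\asymp1/H$. With probability $1-o(1)$, at all these steps:

- **(R1)** $\|f\|\le2\varsigma\sqrt d$, and $\max_i\zeta(\tau_i)=(1\pm\frac1{2a^2})\sqrt{2\log D_1}$;
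- **(R2)** at most $C_2n_j$ probes have $G\ge a-1/a$;
- **(R3)** at least $cn_j$ probes have $G\ge a+1/a$ and $\langle\chi,\zeta_c\rangle\ge a/2$.

Indeed, the estimate for the maximum fails with probability $O(D_1^{-1/a^2})=o(1/(LD))$. The others follow from norm concentration and Chernoff bounds.

Second, fix a cell and modify the intended run so that none of its rows is removed or consulted. For a clock, stop the modified run at that clock's step. Spherical symmetry on the cell and the padding shows that the resulting vectors $f^\circ$ satisfy
$$\|f^\circ_c\|_\infty\le C\sqrt{\log d/d}\,\|f^\circ\|.\tag{C.6}$$
This holds for all cells and steps with probability $1-o(1)$.

**Lemma 11.** *Suppose the current set $T$ of the intended run is regular. Every cell that still has a row outside $T$ satisfies*
$$\|f_c\|_\infty\le C\sqrt{\log d/d}\,\|f\|+d^{-1/2+o(1)}\mu.$$
*In particular, $\|f_c\|_\infty/\theta_j$ is negligible.*

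*Proof.* If the cell has lost no row, then $f=f^\circ$. Otherwise it has lost only its sensor or its two gates, in the previous step. Call these rows $\Gamma$. The modified run has then removed exactly $T\setminus\Gamma$.

Put $e=\xi-\xi^\circ=\xi_\Gamma+e'$, with $e'$ supported on $T\setminus\Gamma$. The vector $Pe=r^\circ-r$ vanishes on $T\setminus\Gamma$. Hence $\|Pe\|\le\|P\xi_\Gamma\|$, and (C.3) gives
$$\|Qe\|^2+\|f-f^\circ\|^2\le\|Q\xi_\Gamma\|^2+10\mu\|\xi_\Gamma\|^2.$$

The global part of $\Omega^T\xi_\Gamma$ is $\Phi J'$, with $\|J'\|\le d^{o(1)}m^{-1/2}\|\xi_\Gamma\|$. The vector $x=\Omega^Te'$ vanishes on the coordinates of the cell, so
$$\langle Q\xi_\Gamma,Qe'\rangle=-\langle J',u(x)\rangle.$$
On passive rows, $\Omega x=-Qe'$. Thus (C.2) gives $\|u(x)\|^2\le2\|Qe'\|^2$, and so $\|Qe\|^2\ge\|Q\xi_\Gamma\|^2-2\|J'\|^2$. We conclude that
$$\|f-f^\circ\|\le d^{o(1)}\sqrt\mu\,\|\xi_\Gamma\|.$$

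Applying (C.3) to $f-f^\circ$ and using (C.6),
$$\|f_c\|_\infty\le C\sqrt{\log d/d}\,\|f\|+d^{o(1)}\mu\|\xi_\Gamma\|.$$
Finally, $(Q_c)_{\Gamma\Gamma}$ has bounded inverse. By (C.4) and Lemma 10, $\|\xi_\Gamma\|\le C\|f_c\|_\infty+d^{-1/2+o(1)}$. Substitution proves the lemma. ∎

### C.5. GAP Follows the Intended Run

We prove by induction that the two runs agree, that $T$ stays regular, and that $E\le B_j$ during stage $j$.

**The selections agree.** Consider step $(j,l)$, and measure values in units of $\theta_j$. Lemma 10 and the identity $\kappa(-1-i)=-\kappa(i)$ give
$$\eta_{j,l'}=1-H_{|l-l'|}/H+O(\delta).$$
The $\ell_1$ distance between $\kappa$ and its shift by $n$ is at most $4H_n$. So for distinct $l,l'\in[2,D]$,
$$\eta_{j,l}-\eta_{j,l'}\ge(1-O(\delta))H_{|l-l'|}/H\ge1/H.\tag{C.7}$$

Once its gates are removed, clock $(j,l)$ has $h(\tau_0)=2f(\tau_0)+2\delta D_1\eta_{j,l}$. The residuals of its hands are then exactly
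$$\eta_{j,l}+\beta f(\tau_i)+f(\tau_0)/(\delta D_1).\tag{C.8}$$
Equations (C.4) and (C.5), with Lemmas 10 and 11, give the values of all remaining rows.

| Rows | Value in units of $\theta_j$ |
|---|---|
| Hands of clock $(j,l)$ | $\eta_{j,l}+{}$negligible |
| Driver $(j,l)$, if $2\le l\le D$ | $t^{1/2}+O(\delta)$ |
| Driver $(j,l)$, otherwise | $t^{-1/4}+O(\delta)$ |
| Gates of clock $(j,l+1)$; companions of sensors just removed | $t^{1/2}+O(\delta)$ |
| Sensors of group $(j,l')$ | $t\lvert\eta_{j,l'}\rvert+{}$negligible |
| All others | at most $t/2+O(\delta)$ |

For the companions we used $q-q''=t^{-1/2}q'$. Row $0$ belongs to the last line because $r(0)=-E$ and $E\le B_j$. Later stages and the trap belong there because $\theta_{j+1}=t^2\theta_j/100$. Earlier stages and passive rows have negligible values.

If $2\le l\le D$, a hand attains the maximum, and (C.7) excludes the sensors of other groups. For other $l$, the driver attains the maximum and the threshold is $t^{3/4}+O(\delta)$. In both cases, for small $\delta$, GAP makes exactly the intended selection.

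**Regularity persists.** Return to the original units. By (C.8), a sensor of the current group is selected exactly when
$$\varsigma\sqrt{1-\delta_1}\,G\ge t\beta\varsigma\max_i\zeta(\tau_i)+t\mu^{3/4}\eta_{j,l}+\frac{tf(\tau_0)}{\delta D_1}.$$
By (R1) and Lemma 11, the right side equals
$$\varsigma\sqrt{1-\delta_1}\Big(a\pm\frac1{2a}+o(1/a)\Big)+(t+O(\delta))\mu^{3/4}\theta_j.\tag{C.9}$$
Selection thus implies $G\ge a-1/a$, and (R2) preserves regularity. If $\varsigma>0$, equality at the threshold has probability zero by spherical symmetry. If $\varsigma=0$, it is excluded by the last term.

**The energy falls.** Suppose $E>B_{j+1}$ at the end of stage $j$, and hence throughout it. By (C.5), $E=-f(0)+2\langle\phi_0,w\rangle$. By (C.1) and Lemma 10, the second term has magnitude at most $B_{j+1}/2$. Therefore $|f(0)|\ge B_{j+1}/2$, and (C.3) and (R1) give
$$\varsigma^2\ge\frac{B_{j+1}^2}{160\mu d}=\frac{d^{o(1)}\mu}{d}.$$
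The last term of (C.9) is now $o(\varsigma/a)$, so all the probes in (R3) are selected.

Two steps later these probes have lost all their rows, and (C.4) forces $\langle\chi,f_c\rangle=0$. If step $(j,l)$ occurs at time $k$, Lemma 1 and (C.3) give
$$E_k-E_{k+2}\ge\|f_k-f_{k+2}\|^2\ge\frac{cn_j\varsigma^2a^2}{40\mu}\ge\frac{c'C_1B_j}{D}.$$
Summed over $2\le l\le D$, the left side is at most $2B_j$. This is a contradiction for large $C_1$. Hence $E\le B_{j+1}$ at the end of the stage, which completes the induction.

**The final step.** Now $E\le B_L$. In units of $\theta_L$, all trap rows have value $1+o(1)$, row $0$ has value less than $t/2$, and all other values are negligible. GAP removes exactly the trap rows, which frees their $m+1$ coordinates. Row $0$ has not been removed.

Before this step, the number of removed rows, counted without multiplicity, is at most
$$\sum_{j<L}D(3C_2n_j+D_1+4)\le CC_1c_0^2m/c_1+o(m)<m.$$
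The space $\operatorname{Null}(\Omega_{T^c})$ lies in their span, so $M$ is almost surely injective on it, simultaneously for all such $T$. All the conditions of C.1 hold. ∎
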